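# Honest sparse variational credible balls: at the effective dimension the window of adaptation is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inducing variables are needed to quantify uncertainty about a regression function of unknown smoothness. We work in random design regression with Gaussian noise and a uniformly bounded orthonormal basis, and consider $L^2$-balls that are honest over a given Sobolev ball of smoothness $\beta_0>d/2$. With unrestricted access to the data, such balls can have minimax radius for every smoothness $\beta\in[\beta_0,2\beta_0]$. We show that if the total number of inducing variables evaluated is of the order of the effective dimension $n^{d/(d+2\beta)}$, the range is exactly $[\beta_0,3\beta_0/2]$. The lower bound allows the inducing variables to be random, design dependent and chosen sequentially. The upper bound is attained by an uninflated credible ball of a sparse variational Gaussian process posterior. With population spectral features of polynomially bounded index, the range is the single point $\beta_0$. We also find the order of the optimal radius for every budget $m\ge\log n$ and every $\beta\in[\beta_0,2\beta_0]$, and the exact constant at the zero function when $1\ll m\ll n^{2d/(d+4\beta_0)}$.

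## 1. Introduction

Exact Gaussian process (GP) regression is too expensive for large samples. A common remedy is the variational method of Titsias [19], which summarises the responses through a small number of inducing variables. Its accuracy was studied in [5], its contraction rates in [14], and its pointwise credible sets in [20].

Nieman, Szabó and van Zanten [15] analysed its credible balls when the inducing variables are population spectral features. For a truth of known smoothness $\beta$, a matching prior and $J_\beta=n^{d/(d+2\beta)}$ features give a ball of minimax radius, which covers the truth after a slight inflation. Polynomially fewer features spoil the rate but not the coverage. Thus, at known smoothness, uncertainty quantification needs no more inducing variables than estimation does. Adaptation was left open in [15], and Nieman and Szabó [13] have since obtained adaptive contraction rates.

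In this paper we determine how far the conclusion of [15] extends to unknown smoothness. The benchmark is the classical theory of honest confidence balls [4, 6, 11, 16]. A ball that covers all functions in a Sobolev ball of smoothness $\beta_0$ can have minimax radius at smoothness $\beta\geq\beta_0$ if and only if $\beta\le2\beta_0$. Credible balls can achieve this when the prior is tuned by estimating the bias [17], and we borrow that idea. These constructions inspect many more than $J_\beta$ coefficients. We show that a budget of order $J_\beta$ replaces the factor $2$ by $3/2$.

The closest lower bounds we know concern estimation and testing. Blanchard, Hoffmann and Reiß [3] treat estimators in a sequence model that read the coefficients in their natural order and know the total sum of squares. Our bound for spectral features builds on their idea of hiding signal in an unread coefficient. Liu, Shang and Cheng [12] give a number of random projections that suffices for minimax testing, and exhibit a smaller projection for which their test fails. Arias-Castro [2] studies sequential linear measurements, each with fresh noise. In distributed testing of a $D$-dimensional mean with $b$-bit messages, Szabó, Vuursteen and van Zanten [18], following [1], use random rotations and find a regime with squared separation $D/(n\sqrt b)$. Our rate has the same form. Their lower bound concerns one round of finite messages, whereas ours must cover real-valued, sequentially chosen functionals of a single data vector.

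**Contributions.** All results are under Assumption 1 below. They count every inducing variable that is evaluated, including those used only for tuning.

- For $\beta\in[\beta_0,2\beta_0]$ and a budget of $m\ge\log n$ inducing variables, the smallest honest radius at smoothness $\beta$ has order
$$n^{-\beta/(d+2\beta)}+m^{-\beta/d}+(n\sqrt m)^{-\beta_0/(d+2\beta_0)}.$$
For $1\ll m\ll n^{2d/(d+4\beta_0)}$, the last term is a lower bound at every interior point of the class, and we find its exact constant at zero.
- One variational procedure is honest and has minimax radius for all $\beta\in[\beta_0,3\beta_0/2]$, using $O_P(J_\beta)$ inducing variables. No procedure does this for any larger $\beta$.
- For $\beta\in[\beta_0,2\beta_0]$, an honest ball of minimax radius costs of the order of $J_\beta^{1\vee(2\beta/\beta_0-2)}$ inducing variables. With spectral features of polynomially bounded index it costs $J_\beta^{\beta/\beta_0}$.

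**Outline.** Section 2 describes the model and the class of procedures. Section 3 contains the lower bounds and Section 4 the matching credible balls. Section 5 gives two applications. The theorems and lemmas are proved in Appendix A, and the corollaries in Appendix B.

**Notation.** We write $\|\cdot\|$ for the $L^2(\mu)$-norm and the operator norm, $|\cdot|$ for the Euclidean norm, and $B(f,r)$ for the closed $L^2$-ball. A prime denotes transposition. The standard normal distribution function is $G$. The relations $\lesssim$ and $\asymp$ hold up to constants that do not depend on $n$. Constants $C$ depend only on the quantities $\sigma,C_\varphi,\beta_0,d,L$ introduced below. We say that $X_n=O_P(a_n)$ uniformly on $\mathcal F$ if $\sup_{f\in\mathcal F}\mathrm P_f(X_n>M_na_n)\to0$ for every $M_n\to\infty$.

## 2. Variational posteriors and honest procedures

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
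where the $x_i$ are i.i.d. with law $\mu$ on $\mathcal X\subseteq\mathbb R^d$, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. Let $(\varphi_j)$ be an orthonormal basis of $L^2(\mu)$. For $f=\sum_j\theta_j\varphi_j$ put $f^{>k}=\sum_{j>k}\theta_j\varphi_j$ and
$$\|f\|_\beta^2=\sum_jj^{2\beta/d}\theta_j^2,\qquad \mathcal S^\beta(L)=\{f:\|f\|_\beta\le L\}.$$
We write $f(\boldsymbol x)=(f(x_i))_{i\le n}$, and $\Phi_k$ for the matrix with columns $\varphi_1(\boldsymbol x),\dots,\varphi_k(\boldsymbol x)$.

**Assumption 1.** The basis satisfies $\sup_{j,x}|\varphi_j(x)|\le C_\varphi<\infty$. The basis, the law $\mu$, and the constants $\sigma>0$, $\beta_0>d/2$, $L>0$ and $\gamma\in(0,1/2)$ are fixed and known.

The condition on the basis is the one used in [15]. Throughout,
$$s=\beta_0/d>1/2,\qquad J_\beta=n^{d/(d+2\beta)}.$$
Functions in $\mathcal S^{\beta_0}(L)$ are bounded by $F=C_\varphi L(\sum_jj^{-2s})^{1/2}$.

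### 2.1. Inducing variables

Under a centred GP prior, an inducing variable $u$ is a linear functional of $f$. Put $h(x)=\operatorname{cov}(f(x),u)$. The variational posterior for $u_1,\dots,u_k$ depends on the responses only through the $k$ numbers $h_l(\boldsymbol x)'\boldsymbol y$. The evidence lower bound (ELBO) depends on these numbers and on $\boldsymbol y'\boldsymbol y$. See [19] and [15, Sections 2.1 and 6.2].

For the kernel $\sum_j\lambda_j\varphi_j(x)\varphi_j(\tilde x)$, the population spectral features are $u_j=\langle f,\varphi_j\rangle$, $j\le k$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. By [15, Section 2.3], the variational posterior has
$$
(\theta_j)_{j\le k}\sim\mathcal N\Big((\sigma^2\Lambda^{-1}+\Phi_k'\Phi_k)^{-1}\Phi_k'\boldsymbol y,\ (\Lambda^{-1}+\sigma^{-2}\Phi_k'\Phi_k)^{-1}\Big),\tag{2.1}
$$
and, independently, $\theta_j\sim\mathcal N(0,\lambda_j)$ for each $j>k$.

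### 2.2. Procedures

A *procedure* is given $\boldsymbol x$, $\boldsymbol y'\boldsymbol y$ and an independent random seed. In step $l$ it chooses $a_l\in\mathbb R^n$ as a measurable function of everything it has seen, and is told the *feature* $a_l'\boldsymbol y$. After a possibly random number $N$ of steps it reports a ball $\hat C=B(\hat f,\hat\rho)$. It is *honest* if
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal S^{\beta_0}(L)}\mathrm P_f(f\in\hat C)\ge1-\gamma.$$
It is *spectral* if, for some fixed $\zeta\ge1$, every $a_l$ is one of the vectors $\varphi_j(\boldsymbol x)$ with $j\le n^\zeta$. These may be read in any data-dependent order.

This class contains variational methods with inducing points, with population or empirical spectral features, and with hyperparameters tuned by the ELBO. It also allows any recalibration of the radius that uses the same quantities.

**Remark 2.** It is essential that $N$ counts all features evaluated, and not only those kept in the final posterior. A single inducing variable chosen with full knowledge of $\boldsymbol y$ can carry the entire posterior mean; see [22]. The number $N$ measures the size of the linear summary of the responses. We make no claim about running time.

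## 3. Lower bounds

### 3.1. Arbitrary inducing variables

For $t>0$ and a budget $m$, define
$$
r_n(t,L)=\big((1+2s)L^2\big)^{\frac1{2+4s}}\left(\frac{\sqrt2\,\sigma^2t}{n\sqrt m}\right)^{\frac s{1+2s}}.\tag{3.1}
$$

**Theorem 3.** *Let $m=m_n\to\infty$ with $m=o(n^{2d/(d+4\beta_0)})$, and let $t>0$.*

1. *Let $\|f_0\|_{\beta_0}<L$ and $L_0^2=L^2-\|f_0\|_{\beta_0}^2$. Every honest procedure satisfies*
$$\limsup_{n\to\infty}\mathrm P_{f_0}\Big(N\le m,\ \hat C\subseteq B\big(f_0,r_n(t,L_0)\big)\Big)\le G\big(t+G^{-1}(\gamma)\big).$$
2. *For $f_0=0$ there is an honest procedure with $N=m$ for which this probability converges to the right-hand side.*

The bound holds however smooth $f_0$ is, so it is not caused by approximation error. It is the cost of ruling out a rough perturbation of $f_0$. The procedure in part 2 fixes its random features in advance and ignores $\boldsymbol y'\boldsymbol y$. Sequential choice therefore does not even improve the constant.

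In Ermakov's solution of the unconstrained detection problem [7], the least favourable prior variances are proportional to $(1-(j/D)^{2s})_+$ for a cut-off $D$. Under a budget they are constant up to the cut-off, and Ermakov's profile describes the optimal features instead.

The proof, in Appendix A.1, rests on two lemmas. The first reduces sequential features to a one-parameter experiment.

**Lemma 4.** *Let $A$ be an observed random $n\times n$ matrix with $0\preceq A\preceq aI$. Given $A$, let $Y\sim\mathcal N(0,I)$ under $P^{(0)}$ and $Y\sim\mathcal N(0,I+A)$ under $P^{(1)}$, where $A$ has the same law under both. Let $E$ be an event determined by $A$, a seed and $m\le n$ sequentially chosen linear functionals of $Y$. If $m\to\infty$ and $a\sqrt{m/2}\to t\in(0,\infty)$, then*
$$\limsup P^{(1)}(E)\le\gamma\quad\Longrightarrow\quad\limsup P^{(0)}(E)\le G\big(t+G^{-1}(\gamma)\big).$$

The second lemma removes the sum of squares, even though the features may depend on it. Let $Y\sim\mathcal N(g,I_n)$. A *strategy* chooses orthonormal vectors $e_1,\dots,e_m$ and observes $z_l=e_l'Y$, where $e_l$ is a measurable function of a number $R>0$ and of $z_1,\dots,z_{l-1}$. Write $V=V(R,z)=(e_1,\dots,e_m)$.

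Let $P_g$ be the law of $(R,z)$ when $R=|Y|^2$. Let $Q_g$ be its law when $R\sim\chi_n^2$ is independent of $Y$. Denote by $\psi_m$ the $\mathcal N(0,I_m)$ density, and by $p_{\nu,c}$ the $\chi^2$ density with $\nu$ degrees of freedom and noncentrality $c$.

**Lemma 5.** *For $m\le n-3$, the densities of $Q_g$ and $P_g$ are, respectively,*
$$
\psi_m(z-V'g)\,p_{n,0}(R)\quad\text{and}\quad\psi_m(z-V'g)\,p_{n-m,\,|g|^2-|V'g|^2}(R-|z|^2).\tag{3.2}
$$
*If $m=o(n)$ and $c_n=o(\sqrt n)$, then $\|P_g-Q_g\|_{TV}\to0$, uniformly over strategies and over $|g|^2\le c_n$.*

### 3.2. Population spectral features

A spectral procedure learns almost nothing about a small coefficient that it has not read. This leads to a larger bound, proved in Appendix A.2.

**Theorem 6.** *Let $n^{d/(4\beta_0)}=o(m)$ and $m\le n^{2/3}$. Let $f_0$ and $L_0$ be as in Theorem 3. For every $\kappa\in(0,1)$, every honest spectral procedure satisfies*
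$$\limsup_{n\to\infty}\mathrm P_{f_0}\Big(N\le m,\ \hat C\subseteq B\big(f_0,L_0(\kappa/m)^{\beta_0/d}\big)\Big)\le\gamma+\kappa.$$

## 4. Uncertainty quantification

### 4.1. Estimating the bias with random features

We use a prior with polynomially decaying eigenvalues, as in [15], and choose its scale from the data. For $k\in\mathbb N$ and $v>0$ take
$$\lambda_j=\frac vk\Big(\frac jk\Big)^{-1-2s}.$$
Let $C_{k,v}=B(\hat f_{k,v},\rho_{k,v})$ be the ball around the mean of the variational posterior (2.1) that has variational posterior mass $1-\gamma$. Its bias is controlled by
$$b_k(f)=\sum_jw_j^2\theta_j^2,\qquad w_j=1\wedge(j/k)^{1+2s}.$$
For $\beta\in[\beta_0,2\beta_0]$ we have $w_j\le(j/k)^{\beta/d}$, and hence
$$
b_k(f)\le L^2k^{-2\beta/d},\qquad f\in\mathcal S^\beta(L).\tag{4.1}
$$

The next lemma is a version of the bias and spread comparison of [15] that is uniform in the scale.

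**Lemma 7.** *Let $16\le k\le n^{2/3}$ and $f\in\mathcal S^{\beta_0}(L)$. With $\mathrm P_f$-probability at least $1-C/k$, simultaneously for all $v\ge\sigma^2k/n$,*
$$\|\hat f_{k,v}-f\|^2\le64\sigma^2\frac kn+8b_k(f),\qquad 4^{-1-s}v\le\rho_{k,v}^2\le\frac{3v}\gamma.$$

To estimate $b_k(f)$ we combine a split-sample quadratic estimator, in the spirit of [16], with Gaussian probing as in randomised trace estimation [10]. Given $\delta\in(0,1]$ and $q\in\mathbb N$, put $D=\lceil\delta^{-1/(2s)}\rceil$ and
$$h_l=\sum_{j\le D}w_j\xi_{lj}\varphi_j,\qquad l=1,\dots,q,$$
with independent standard normal $\xi_{lj}$. The function $h_l$ corresponds to the inducing variable $\sum_{j\le D}w_j\xi_{lj}\lambda_j^{-1}\langle f,\varphi_j\rangle$.

Let $Z_l^{(1)}$ and $Z_l^{(2)}$ be the averages of $h_l(x_i)y_i$ over the two halves of the sample. The statistic
$$T=T(k,\delta,q)=\frac1q\sum_{l\le q}Z_l^{(1)}Z_l^{(2)}$$
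costs $2q$ features.

**Lemma 8.** *For $f\in\mathcal S^{\beta_0}(L)$ and $K\ge1\vee L^2$, the inequalities*
$$
b_k(f)\le2T+2K\delta,\qquad T\le\tfrac32b_k(f)+\tfrac12K\delta\tag{4.2}
$$
*hold outside an event of $\mathrm P_f$-probability at most*
$$
C\Big(\frac1q+\frac1{n\delta}+\frac{D+D^2/q}{(Kn\delta)^2}\Big).\tag{4.3}
$$

Both windows of adaptation can be read from (4.3). At smoothness $\beta$ the target is $n\delta=J_\beta$, which gives $D\asymp J_\beta^{\beta/\beta_0}$. The term $D$ requires $D\lesssim J_\beta^2$, that is, $\beta\le2\beta_0$. With $q\asymp J_\beta$, the term $D^2/q$ requires $D\lesssim J_\beta^{3/2}$, that is, $\beta\le3\beta_0/2$.

From now on, $\tau=33\cdot4^{1+s}$ and $K\ge\max(1,3L^2,64\sigma^2)$ is a sufficiently large constant.

### 4.2. The optimal radius for a given budget

**Theorem 9.** *Let $\beta\in[\beta_0,2\beta_0]$ and $m=m_n\ge\log n$, and put*
$$\epsilon_n(m)=n^{-\beta/(d+2\beta)}+m^{-\beta/d}+(n\sqrt m)^{-\beta_0/(d+2\beta_0)}.$$

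1. *For every honest procedure and every $r_n=o(\epsilon_n(m))$,*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal S^\beta(L)}\mathrm P_f(N\le m,\ \hat\rho\le r_n)\le2\gamma.$$
2. *There is an honest procedure with $N\le m$ that reports a credible ball $C_{k,\hat v}$ and has $\hat\rho=O_P(\epsilon_n(m))$ uniformly on $\mathcal S^\beta(L)$.*

The first term is the minimax rate. The second is the obstruction found for spectral features in [15], which here applies to all procedures. The third is the price of honesty. The proof is in Appendix A.3.

### 4.3. Adapting the radius and the number of inducing variables

Put $k_\ell=2^\ell\lceil J_{3\beta_0/2}\rceil$ and $\delta_\ell=k_\ell/n$. For $\ell=0,1,\dots$ compute $T_\ell=T(k_\ell,\delta_\ell,k_\ell)$. Stop at the first level $\hat\ell$ at which $T_\ell\le K\delta_\ell$ or $k_\ell\ge J_{\beta_0}$, and report
$$
\hat C=C_{k_{\hat\ell},\,\tau K\delta_{\hat\ell}}.\tag{4.4}
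$$

**Theorem 10.**

1. *The credible ball (4.4) is honest. For every $\beta\in[\beta_0,3\beta_0/2]$, uniformly on $\mathcal S^\beta(L)$,*
$$
\hat\rho=O_P\big(n^{-\beta/(d+2\beta)}\big)\quad\text{and}\quad N=O_P\big(n^{d/(d+2\beta)}\big).\tag{4.5}
$$
2. *If $\beta>3\beta_0/2$, no honest procedure satisfies (4.5), even at a single $f_0$ with $\|f_0\|_{\beta_0}<L$.*

The ball (4.4) has variational posterior mass exactly $1-\gamma$, and its construction does not use $\beta$. No self-similarity condition is imposed on the truth. The proof is in Appendix A.4.

## 5. Examples

### 5.1. The cost of a ball of minimax radius

**Corollary 11.** *Let $\beta\in[\beta_0,2\beta_0]$. An honest procedure with $\hat\rho=O_P(n^{-\beta/(d+2\beta)})$ and $N=O_P(m_n)$, uniformly on $\mathcal S^\beta(L)$, exists if and only if*
$$m_n\gtrsim J_\beta^{\,1\vee(2\beta/\beta_0-2)}.$$
*A spectral procedure with these properties exists if and only if $m_n\gtrsim J_\beta^{\,\beta/\beta_0}$.*

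For $d=\beta_0=1$ the orders are as follows.

| $\beta$ | $1$ | $5/4$ | $3/2$ | $7/4$ | $2$ |
|---|---|---|---|---|---|
| Effective dimension $J_\beta$ | $n^{1/3}$ | $n^{2/7}$ | $n^{1/4}$ | $n^{2/9}$ | $n^{1/5}$ |
| Honest ball, arbitrary features | $n^{1/3}$ | $n^{2/7}$ | $n^{1/4}$ | $n^{1/3}$ | $n^{2/5}$ |
| Honest ball, spectral features | $n^{1/3}$ | $n^{5/14}$ | $n^{3/8}$ | $n^{7/18}$ | $n^{2/5}$ |

The optimal cost decreases in $\beta$ up to $3\beta_0/2$ and then increases. Spectral features are optimal for estimation at known smoothness. For honest balls they lose a power of $n$ at every $\beta\in(\beta_0,2\beta_0)$.

### 5.2. Tuning by the evidence lower bound

For polynomially decaying eigenvalues, the method of [13] compares variational posteriors over a grid of smoothness values. Suppose that the basis is fixed, that population features are used, and that the grid starts at $\beta_0$. Any ball computed from the quantities that this method evaluates is then a spectral procedure with $N\lesssim J_{\beta_0}$.

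**Corollary 12.** *Consider an honest spectral procedure with $N\lesssim J_{\beta_0}$. For every $f_0$ with $\|f_0\|_{\beta_0}<L$ and every $r_n=o(n^{-\beta_0/(d+2\beta_0)})$,*
$$\limsup_{n\to\infty}\mathrm P_{f_0}(\hat\rho\le r_n)\le2\gamma.$$

So the adaptive contraction rates of [13] cannot be turned into honest adaptive radii by any recalibration based on those quantities.

Corollary 11 also applies to trained inducing points. Evaluating the ELBO and its gradient, for $k$ points and a fixed number of hyperparameters, uses $O(k)$ features. Let $\beta\in(3\beta_0/2,2\beta_0]$. A method that uses $O(J_\beta)$ points per step then needs at least of the order of $J_\beta^{2\beta/\beta_0-3}$ steps to report an honest ball of minimax radius.

## Appendix A. Proofs of the theorems and lemmas

We begin with three preliminaries.

*The design.* The matrix Chernoff inequality [21, Theorem 1.1] gives, for $\eta\in(0,1)$,
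$$
\mathrm P\big(\Omega_D(\eta)^c\big)\le2D\exp\Big(-\frac{\eta^2n}{3C_\varphi^2D}\Big),\qquad\Omega_D(\eta)=\big\{\|\Phi_D'\Phi_D/n-I\|\le\eta\big\}.\tag{A.1}
$$
Since $f^{>D}$ is orthogonal to $\varphi_1,\dots,\varphi_D$, we also have
$$
\mathrm E\,\big|\Phi_D'f^{>D}(\boldsymbol x)/n\big|^2\le C_\varphi^2\,\frac Dn\,\|f^{>D}\|^2.\tag{A.2}
$$

*Rotation invariance.* The following fact is standard in query complexity. Run a strategy with $R$ fixed on a vector $Y$ that is standard Gaussian, or uniform on a centred sphere. Given $z_1,\dots,z_l$, the projection of $Y$ on $\{e_1,\dots,e_l\}^\perp$ is again standard Gaussian, or uniform on a centred sphere, in that subspace. This follows by induction, because $e_{l+1}$ is fixed given $z_1,\dots,z_l$. In particular,
$$
(z_1,\dots,z_m)\overset d=(Y_1,\dots,Y_m).\tag{A.3}
$$

*Reduction to strategies.* For events contained in $\{N\le m\}$, we may stop a procedure after $m$ steps, orthonormalise its vectors, and add further ones until there are exactly $m$. Given the design and the seed, this is a strategy. On inputs that cannot occur we define it arbitrarily, keeping it spectral if it was spectral. All the lower bounds below also hold along subsequences, with the same proofs.

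### A.1. Proof of Theorem 3

*Part 1.* Put $r=r_n(t,L_0)$ and $E=\{N\le m,\ \hat C\subseteq B(f_0,r)\}$. Fix $\eta\in(0,1)$ and set
$$D=\Big\lfloor\Big(\frac{(1+2s)L_0^2}{(1+\eta)^2r^2}\Big)^{1/(2s)}\Big\rfloor,\qquad\lambda=\frac{(1+\eta)r^2}D.$$
Then $D\asymp(n\sqrt m)^{1/(1+2s)}$. The assumptions on $m$ and $s$ give
$$
m=o(D),\qquad D=o(n^{2/3}),\qquad nr^2\lesssim n^{1/(1+2s)}=o(\sqrt n).\tag{A.4}
$$

Draw $f=f_0+\sum_{j\le D}\vartheta_j\varphi_j$ with independent $\vartheta_j\sim\mathcal N(0,\lambda)$, and let $\mathrm P_\pi$ be the resulting mixture. By Chebyshev's inequality, in probability,
$$\|f-f_0\|^2/r^2\to1+\eta,\qquad\|f-f_0\|_{\beta_0}^2\to L_0^2/(1+\eta).$$
The Sobolev inner product of $f_0$ and $f-f_0$ is centred, with variance at most $\lambda D^{2s}L^2=O(1/D)$. So with probability tending to one, $f\in\mathcal S^{\beta_0}(L)$ and $f\notin B(f_0,r)$. Honesty then gives $\limsup\mathrm P_\pi(E)\le\gamma$.

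Put $Y=(\boldsymbol y-f_0(\boldsymbol x))/\sigma$. The number $\boldsymbol y'\boldsymbol y$ can be computed from $|Y|^2$ and $f_0(\boldsymbol x)'Y$. Hence $E$ is determined by a strategy with $m+1$ steps.

Given $\boldsymbol x$ and $\vartheta$, we have $Y\sim\mathcal N(g,I)$ with $g=\Phi_D\vartheta/\sigma$. By (A.1) and (A.4), $|g|^2\lesssim nr^2=o(\sqrt n)$ with probability tending to one. Apply Lemma 5 conditionally on $\boldsymbol x$, $\vartheta$ and the seed. It shows that replacing $|Y|^2$ by an independent $\chi_n^2$ variable changes both $\mathrm P_{f_0}(E)$ and $\mathrm P_\pi(E)$ by $o(1)$. We make this replacement and regard the new variable as part of the seed.

Given $\boldsymbol x$, the law of $Y$ is $\mathcal N(0,I)$ under $\mathrm P_{f_0}$ and $\mathcal N(0,I+A)$ under $\mathrm P_\pi$, where $A=\lambda\Phi_D\Phi_D'/\sigma^2$. On $\Omega_D(\eta)$ we have $\|A\|\le a:=(1+\eta)n\lambda/\sigma^2$. Redefining $A=0$ off this event changes probabilities by $o(1)$. By (3.1),
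$$a\sqrt{(m+1)/2}\to(1+\eta)^{2+1/s}\,t.$$
Lemma 4, whose proof allows $\boldsymbol x$ to be observed along with $A$, gives
$$\limsup\mathrm P_{f_0}(E)\le G\big((1+\eta)^{2+1/s}t+G^{-1}(\gamma)\big).$$
Now let $\eta\downarrow0$.

*Part 2.* Put $r=r_n(t,L)$ and
$$D=\big((1+2s)L^2/r^2\big)^{1/(2s)},\qquad\omega_j=\big(1-(j/D)^{2s}\big)_+,\qquad H=\sum_j\omega_j\sim\frac{2sD}{1+2s}.$$
Let $\hat\theta_j=\varphi_j(\boldsymbol x)'\boldsymbol y/n$. The procedure evaluates the $m$ features $Z_l=\sum_j\sqrt{\omega_j}\,\xi_{lj}\hat\theta_j$, with independent standard normal $\xi_{lj}$. Then $\sum_lZ_l^2=SX$, where $S=\sum_j\omega_j\hat\theta_j^2$ and $X\sim\chi_m^2$ is independent of the data.

For $f\in\mathcal S^{\beta_0}(L)$ with $\|f\|>r$,
$$b:=\sum_j\omega_j\theta_j^2\ge r^2-L^2D^{-2s}=\frac{2s\,r^2}{1+2s}=:b_*.$$
By (3.1), $nb_*/(\sigma^2H)\sim t\sqrt{2/m}$. In particular $b_*\asymp D/(n\sqrt m)$.

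Split the double sum over observations in $S$ into its off-diagonal part $U$ and its diagonal part
$$\Delta=n^{-2}\sum_iy_i^2\sum_j\omega_j\varphi_j(x_i)^2.$$
The kernel of $U$ has second moment at most $(\sigma^2+F^2)^2D$. Its conditional mean given one observation has second moment at most $(\sigma^2+F^2)b$. The variance formula for $U$-statistics and a direct computation for $\Delta$ give
$$\mathrm EU=(1-1/n)b,\qquad\operatorname{var}U\lesssim\frac bn+\frac D{n^2},\qquad\mathrm E\Delta\ge\frac{\sigma^2H}n,\qquad\operatorname{var}\Delta\lesssim\frac{D^2}{n^3}.$$
The bound on $\mathrm E\Delta$ is an equality when $f=0$.

By (A.4), $nb_*\to\infty$ and $D/n^2+D^2/n^3=o(b_*^2)$. Thus $S=\sigma^2H/n+o_P(b_*)$ when $f=0$. Likewise $S\ge\sigma^2H/n+b_*(1-o_P(1))$, uniformly over $f\in\mathcal S^{\beta_0}(L)$ with $\|f\|>r$. Consequently
$$T_*=\frac1{\sqrt{2m}}\Big(\frac n{\sigma^2H}\sum_lZ_l^2-m\Big)$$
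is asymptotically standard normal when $f=0$. Uniformly over these alternatives, it is at least $(X-m)/\sqrt{2m}+t-o_P(1)$.

Report $B(0,r)$ if $T_*\le t+G^{-1}(\gamma)$, and $B(0,L)$ otherwise. A function $f\in\mathcal S^{\beta_0}(L)$ is missed only if $\|f\|>r$ and the small ball is reported. This has probability at most $\gamma+o(1)$, uniformly in $f$. When $f=0$, the small ball is reported with probability tending to $G(t+G^{-1}(\gamma))$. ∎

### A.2. Proof of Theorem 6

Let $E$ be the event in the theorem. Put $D=\lceil m/\kappa\rceil-1$ and $u=L_0D^{-s}$, so that $u>L_0(\kappa/m)^s$. For $j\le D$ let $f_j=f_0\pm u\varphi_j$, with the sign opposite to that of $\langle f_0,\varphi_j\rangle$. Then $\|f_j\|_{\beta_0}\le L$, and honesty gives
$$\max_{1\le j\le D}\mathrm P_{f_j}(E)\le\gamma+o(1).$$

Choose $k=o(m)$ with $n^{1/(4s)}=o(k)$. Let the procedure read the first $k$ spectral features in advance, so that it reads a set $\mathcal I$ of $m_1=m+k$ distinct indices. Put
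$$Y=\big(\boldsymbol y-(f_0-f_0^{>k})(\boldsymbol x)\big)/\sigma.$$
Then $\boldsymbol y'\boldsymbol y$ is a function of $|Y|^2$ and the first $k$ features.

Under $f_j$, for $0\le j\le D$, the conditional mean $g_j$ of $Y$ satisfies
$$\sigma^2|g_j|^2\le2|f_0^{>k}(\boldsymbol x)|^2+2C_\varphi^2nu^2=o_P(\sqrt n).$$
By Lemma 5 we may replace $|Y|^2$ by an independent $\chi^2_n$ variable, at a cost $o(1)$ that is uniform in $j$. Denote the resulting laws by $\mathrm Q_j$.

Two properties of the design hold with probability tending to one.

- For all distinct $i,j\le n^\zeta$, we have $|\varphi_i(\boldsymbol x)'\varphi_j(\boldsymbol x)|\lesssim\sqrt{n\log n}$. This is Hoeffding's inequality with a union bound.
- The Gram matrix of any $m_1$ of these vectors is at least $(n/2)I$. This is the restricted isometry property of bounded orthonormal systems [9, Theorem 12.31]. For $M$ functions, it holds with probability at least $1-M^{-\log^3M}$ once $n\ge c\,C_\varphi^2m_1\log^4M$, where $c$ is a universal constant.

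For such designs, let $j\le D$ and take any set of at most $m_1$ indices in $[1,n^\zeta]$ other than $j$. The projection of $\varphi_j(\boldsymbol x)$ on the span of the corresponding vectors has squared length $O(m\log n)$.

Fix $j$, and halt the procedure just before it would read index $j$. Given the past, $z_l\sim\mathcal N(e_l'g_0,1)$ under $\mathrm Q_0$ and $z_l\sim\mathcal N(e_l'g_j,1)$ under $\mathrm Q_j$. By the chain rule, the Kullback–Leibler divergence between the two laws of the halted observations, given the design, is
$$\tfrac12\,\mathrm E\sum_l\big(e_l'(g_j-g_0)\big)^2\lesssim u^2m\log n\lesssim m^{1-2s}\log n\to0.$$
The event $E\cap\{j\notin\mathcal I\}$ is determined by these observations. By Pinsker's inequality,
$$\mathrm Q_0(E)\le\mathrm Q_j(E)+\mathrm Q_0(j\in\mathcal I)+o(1),$$
uniformly in $j$. Averaging over $j\le D$ gives $\mathrm Q_0(E)\le\gamma+m_1/D+o(1)=\gamma+\kappa+o(1)$. ∎

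### A.3. Proof of Theorem 9

*Part 1.* If $m\gtrsim n^{2/(1+4s)}$, the third term of $\epsilon_n(m)$ is at most a multiple of the first, because $\beta\le2\beta_0$. If $m>J_\beta$, the second term is at most the first. Passing to subsequences, it suffices to treat three cases.

(i) *Suppose that $r_n=o((n\sqrt m)^{-s/(1+2s)})$ and $m=o(n^{2/(1+4s)})$.* If $0\in\hat C$ and $\hat\rho\le r_n$, then $\hat C\subseteq B(0,2r_n)$. Honesty and Theorem 3 bound $\limsup\mathrm P_0(N\le m,\ \hat\rho\le r_n)$ by $\gamma+G(t+G^{-1}(\gamma))$ for every $t>0$. Let $t\downarrow0$.

In the other two cases, draw $f=\sum_{j\le D}\theta_j\varphi_j$ from the prior $\pi$ under which
$$\theta\sim\mathcal N(0,\lambda I),\qquad\lambda=\tfrac12L^2D^{-1-2\beta/d}.$$
Then $\pi(\mathcal S^\beta(L))\to1$ as $D\to\infty$. By honesty, it is enough to prove
$$
\mathrm P_\pi\big(N\le m,\ \|\hat f-f\|\le r_n\big)\to0.\tag{A.5}
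$$

(ii) *Suppose that $r_n=o(n^{-\beta/(d+2\beta)})$.* Take $D=\lfloor J_\beta\rfloor$, so that $\lambda\asymp1/n$. On $\Omega_D(1/2)$, the law of $\theta$ given all the data is Gaussian with covariance at least $(c/n)I$, for some $c>0$. By Anderson's inequality it gives mass at most $\mathrm P(\chi_D^2\le nr_n^2/c)$ to any ball of radius $r_n$. This tends to zero, since $nr_n^2=o(D)$.

(iii) *Suppose that $r_n=o(m^{-\beta/d})$ and $m\le J_\beta$.* Take $D=2m$, $Y=\boldsymbol y/\sigma$ and $g=\Phi_D\theta/\sigma$. By Markov's inequality, $R=|Y|^2\le n^2$ with probability tending to one. Also $p_{\nu,c}\le1$ for $\nu\ge3$, because this density is a convolution with the $\chi_2^2$ density. By (3.2), given the design and the seed, the event in (A.5) intersected with $\{R\le n^2\}$ has probability at most
$$\int_0^{n^2}\!\!\iint 1\{\|\hat f(R,z)-f\|\le r_n\}\,\psi_m(z-V'\Phi_D\theta/\sigma)\,\pi(d\theta)\,dz\,dR.$$

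For each $R$, the measure $\psi_m(z-V'\Phi_D\theta/\sigma)\,\pi(d\theta)\,dz$ is a probability measure. Under it, $\theta$ given $z$ is Gaussian with precision matrix
$$\lambda^{-1}I+\sigma^{-2}\Phi_D'VV'\Phi_D.$$
This matrix has the eigenvalue $\lambda^{-1}$ with multiplicity at least $m$.

Put $u_n=r_n^2/(\lambda m)$, which tends to zero. Anderson's inequality and the Chernoff bound show that the integral is at most
$$n^2\,\mathrm P(\chi_m^2\le u_nm)\le n^2(eu_n)^{m/2}.$$
This tends to zero because $m\ge\log n$.

*Part 2.* Take
$$q=\lfloor m/3\rfloor,\qquad k=q\wedge\lfloor J_\beta\rfloor,\qquad\delta=\epsilon_n(m)^2.$$
Report $C_{k,\hat v}$, where $\hat v=\tau(T\vee K\delta)$ and $T=T(k,\delta,q)$. This uses $k+2q\le m$ features.

The first term of $\epsilon_n(m)$ gives $\delta\ge k/n$. It also gives $\delta\ge n^{-4s/(1+4s)}$, so that $D\lesssim(n\delta)^2$. The third term gives $D^2/q\lesssim(n\delta)^2$. Hence (4.3) is at most $C/K^2+o(1)$. On the events of Lemmas 7 and 8,
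$$
\|\hat f_{k,\hat v}-f\|^2\le64\sigma^2\delta+16T+16K\delta\le33(T\vee K\delta)=4^{-1-s}\hat v\le\rho_{k,\hat v}^2.\tag{A.6}
$$
So the ball is honest as soon as $C/K^2\le\gamma$.

On $\mathcal S^\beta(L)$, (4.1) gives $b_k(f)\lesssim\delta$. The statistic $T$ does not depend on $K$, so Lemma 8 applied with arbitrarily large $K$ gives $T=O_P(\delta)$ uniformly. Lemma 7 then gives $\hat\rho^2=O_P(\delta)$. ∎

### A.4. Proof of Theorem 10

*Part 1.* Since $k_0^{1+3s}\ge n$, the cut-off at level $\ell$ satisfies
$$D_\ell=\big\lceil(n/k_\ell)^{1/(2s)}\big\rceil\le2k_0^{3/2}.$$
By (4.3), the inequalities (4.2) fail at level $\ell$ with probability at most
$$
C\big(k_\ell^{-1/2}+K^{-2}8^{-\ell}\big).\tag{A.7}
$$
All levels used have $k_\ell\le2J_{\beta_0}\le n^{2/3}$ for large $n$. Summing over $\ell$, the conclusions of Lemmas 7 and 8 hold at all levels with probability at least $1-C/K^2-o(1)$.

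Let $f\in\mathcal S^\beta(L)$ and $k_\ell\ge J_\beta$. By (4.1), $b_{k_\ell}(f)\le L^2\delta_\ell\le K\delta_\ell/3$. Therefore
$$
\text{(4.2) at level }\ell\quad\Longrightarrow\quad T_\ell\le K\delta_\ell.\tag{A.8}
$$
Taking $\beta=\beta_0$ shows that, on the event above, $T_{\hat\ell}\le K\delta_{\hat\ell}$ even if the last level is reached. So (A.6) applies at level $\hat\ell$, which proves honesty for large $K$.

Let $\ell(\beta)$ be the first level with $k_\ell\ge J_\beta$. For $\beta\le3\beta_0/2$ we have $k_{\ell(\beta)}\le2J_\beta$. By (A.7) and (A.8),
$$\sup_{f\in\mathcal S^\beta(L)}\mathrm P_f\big(\hat\ell>\ell(\beta)+i\big)\le C2^{-i/2},\qquad i\ge0.$$
Thus $k_{\hat\ell}=O_P(J_\beta)$ uniformly. Finally,
$$N\le k_{\hat\ell}+2\sum_{\ell\le\hat\ell}k_\ell\le5k_{\hat\ell},$$
and Lemma 7 gives $\hat\rho^2\le3\tau Kk_{\hat\ell}/(\gamma n)$ with probability tending to one. This proves (4.5).

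*Part 2.* Take $m=\lceil J_\beta\log n\rceil$, which satisfies the conditions of Theorem 3. Up to a power of $\log n$, the radius $r_n(t,L_0)$ has order
$$J_\beta^{-s(3/2+2\beta/d)/(1+2s)}.$$
For $\beta>3\beta_0/2$, this exceeds $J_\beta^{-\beta/d}=n^{-\beta/(d+2\beta)}$ by a power of $n$. Honesty and (4.5) would therefore make the probability in Theorem 3 at least $1-\gamma-o(1)$, for every $t>0$. But $G(t+G^{-1}(\gamma))<1-\gamma$ for small $t$, a contradiction. ∎

### A.5. Proof of Lemma 4

Let $X\sim\mathcal N(0,uI_n)$ with $u\in\{1,1+a\}$, and let $\xi\sim\mathcal N(0,I_n)$. Take $X$, $\xi$ and $A$ independent. Given $A$, the vector
$$Y=(A/a)^{1/2}X+(I-A/a)^{1/2}\xi$$
has covariance $I+(u-1)A/a$. The two values of $u$ therefore give the two hypotheses.

Add $\xi$ and $A$ to the seed, together with any variables from which $A$ is computed. Each linear functional of $Y$ can now be obtained from one linear functional of $X$. By (A.3), after orthonormalisation the $m$ functionals of $X$ form a vector $W\sim\mathcal N(0,uI_m)$ that is independent of the seed. So $1_E$ is a randomised test based on $W$.

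By the Neyman–Pearson lemma, for a given value of $P^{(1)}(E)$ the probability $P^{(0)}(E)$ is largest for an event $\{|W|^2\le c\}$. The constraint $P^{(1)}(E)\le\gamma+o(1)$ forces
$$c\le(1+a)\Big(m+\sqrt{2m}\big(G^{-1}(\gamma)+o(1)\big)\Big)=m+\sqrt{2m}\big(t+G^{-1}(\gamma)+o(1)\big).$$
The central limit theorem for $\chi_m^2$ completes the proof. ∎

### A.6. Proof of Lemma 5

For $g=0$, the formulas (3.2) follow from (A.3). In the case of $P_0$, we apply (A.3) conditionally on $|Y|^2$.

For general $g$, the likelihood ratio of $(R,z)$ is the conditional expectation, under $g=0$, of $\exp(g'Y-|g|^2/2)$. Write $Y=Vz+Y^\perp$ and $g^\perp=(I-VV')g$. This conditional expectation equals
$$\exp\big(g'Vz-\tfrac12|V'g|^2\big)\ \mathrm E\Big[\exp\big((g^\perp)'Y^\perp-\tfrac12|g^\perp|^2\big)\,\Big|\,R,z\Big].$$
Under $Q_0$, the vector $Y^\perp$ is conditionally standard Gaussian, so the second factor is $1$. Under $P_0$, it is conditionally uniform on the sphere of squared radius $R-|z|^2$ in dimension $n-m$. The second factor is then the likelihood ratio for the squared norm of a Gaussian vector, namely $p_{n-m,|g^\perp|^2}/p_{n-m,0}$ evaluated at $R-|z|^2$. This proves (3.2).

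Next, for $\nu\sim n$ we have the local limit theorem
$$
\sup_{c\le c_n}\ \sup_{u\in\mathbb R}\Big|\sqrt{2\nu}\,p_{\nu,c}\big(\nu+u\sqrt{2\nu}\big)-\psi_1(u)\Big|\to0.\tag{A.9}
$$
Indeed, the characteristic function of the standardised variable converges to $e^{-\omega^2/2}$, uniformly in $c\le c_n$. For $\nu\ge4$ its modulus is at most $(1+2\omega^2/\nu)^{-\nu/4}\le(1+\omega^2/2)^{-1}$. Fourier inversion and dominated convergence give (A.9).

Under $Q_g$, the vector $z-V'g$ is standard normal, by (A.3) applied to $Y-g$. The sum $\sum_l(z_l-e_l'g)\,e_l'g$ is a martingale with variance at most $|g|^2$. Hence
$$|z|^2=m+O_P\big(\sqrt m+|g|+|g|^2\big)=m+o_P(\sqrt n).$$
Write $R=n+u\sqrt{2n}$, where $|u|=O_P(1)$. Then
$$R-|z|^2=n-m+(u+o_P(1))\sqrt{2(n-m)}.$$
By (3.2) and (A.9), $dP_g/dQ_g\to1$ in $Q_g$-probability. All these bounds are uniform over strategies and over $|g|^2\le c_n$. The claim follows from $\|P_g-Q_g\|_{TV}=\int(1-dP_g/dQ_g)_+\,dQ_g$. ∎

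### A.7. Proof of Lemma 7

Consider the intersection of the three events
$$\Omega_k(1/2),\qquad\big\{|\Phi_k'f^{>k}(\boldsymbol x)/n|^2\le\sigma^2k/n\big\},\qquad\big\{|\Phi_k'\varepsilon/n|^2\le3\sigma^2k/n\big\}.$$
The first fails with probability at most $C/k$, by (A.1). The second fails with probability at most $Ck^{-2s}\le C/k$, by (A.2). On the first event, the third fails with conditional probability at most $\mathrm P(\chi_k^2>2k)\le2/k$.

Let $\theta=(\theta_j)_{j\le k}$, and let $\hat\theta$ be the mean in (2.1). Then
$$\hat\theta-\theta=(\sigma^2\Lambda^{-1}+\Phi_k'\Phi_k)^{-1}\big(\Phi_k'(f^{>k}(\boldsymbol x)+\varepsilon)-\sigma^2\Lambda^{-1}\theta\big).$$
On the intersection, the inverse has norm at most $2/n$. For $v\ge\sigma^2k/n$ and $j\le k$ we have $\sigma^2/(n\lambda_j)\le w_j$. Therefore
$$|\hat\theta-\theta|^2\le64\sigma^2\frac kn+8\sum_{j\le k}w_j^2\theta_j^2.$$
Adding $\|f^{>k}\|^2$ gives the first claim.

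The variational covariance has trace at most $2\sigma^2k/n+v/(2s)\le3v$, so Markov's inequality gives $\rho_{k,v}^2\le3v/\gamma$. For the lower bound, the coordinates $k<j\le2k$ contribute at least $2^{-1-2s}v\,\chi_k^2/k$ to the squared distance from the mean. For $k\ge16$ we have $\mathrm P(\chi_k^2\le k/2)\le8/k<1-\gamma$. Hence $\rho_{k,v}^2\ge4^{-1-s}v$. ∎

### A.8. Proof of Lemma 8

For $i=1,2$, let $X^{(i)}\in\mathbb R^D$ be the average of $(w_j\varphi_j(x)y)_{j\le D}$ over the $i$-th half of the sample. These two vectors are independent. Their common mean has squared norm $b=\sum_{j\le D}w_j^2\theta_j^2$, and their covariance matrices are at most $(\sigma^2+F^2)I/\lfloor n/2\rfloor$.

Given the data, the products $Z_l^{(1)}Z_l^{(2)}$ are i.i.d., with mean $(X^{(1)})'X^{(2)}$ and variance at most $2|X^{(1)}|^2|X^{(2)}|^2$. Hence $\mathrm ET=b$ and
$$\operatorname{var}T\le C\Big(\frac bn+\frac D{n^2}+\frac1q\Big(b+\frac Dn\Big)^2\Big).$$
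By Chebyshev's inequality,
$$
|T-b|\le\tfrac12(b+K\delta)\tag{A.10}
$$
outside an event of probability at most (4.3). Since $0\le b_k(f)-b\le L^2D^{-2s}\le K\delta$, the inequality (A.10) implies (4.2). ∎

## Appendix B. Proofs of the corollaries

### B.1. Proof of Corollary 11

Write $J=J_\beta$, so that $n=J^{1+2\beta/d}$ and the minimax radius is $J^{-\beta/d}$. In each of the two cases, let $m_*$ denote the stated threshold.

*Sufficiency, arbitrary features.* A direct computation shows that $\epsilon_n(m)\lesssim J^{-\beta/d}$ if and only if $m\gtrsim J$ and $\sqrt m\gtrsim J^{\beta/\beta_0-1}$. Apply part 2 of Theorem 9 with $m=\lceil m_*\rceil$.

*Sufficiency, spectral features.* Take $k=\lfloor J\rfloor$ and $\delta=J/n$. Then $D=\lceil J^{\beta/\beta_0}\rceil$ satisfies $k\le D\lesssim(n\delta)^2$ and $D=o(n^{2/3})$. Read the first $D$ spectral features. With $W=\operatorname{diag}(w_1,\dots,w_D)$, define
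$$\tilde T=\big|W(\Phi_D'\Phi_D)^{-1}\Phi_D'\boldsymbol y\big|^2-\sigma^2\operatorname{tr}\big(W(\Phi_D'\Phi_D)^{-1}W\big)$$
on $\Omega_D(1/2)$, and $\tilde T=0$ otherwise.

On this event put $\alpha=(\Phi_D'\Phi_D)^{-1}\Phi_D'f^{>D}(\boldsymbol x)$. By (A.2), $|\alpha|^2=o_P(\delta)$ uniformly on $\mathcal S^{\beta_0}(L)$. Let $b$ be as in Appendix A.8. Given the design, $\tilde T$ has mean $|W((\theta_j)_{j\le D}+\alpha)|^2$, which differs from $b$ by at most $b/4+5|\alpha|^2$. Its conditional variance is at most $C((b+|\alpha|^2)/n+D/n^2)$.

So $\tilde T$ satisfies (A.10) with probability at least $1-C/K^2-o(1)$. The proof of part 2 of Theorem 9 now applies with $\tilde T$ in place of $T$.

*Necessity.* Suppose that $m_n=o(m_*)$ along a subsequence, and put
$$m=\big\lceil\sqrt{m_nm_*}\vee(m_*/\log n)\big\rceil.$$
Along this subsequence $m=o(m_*)$, and $N\le m$ with probability tending to one, uniformly on $\mathcal S^\beta(L)$.

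For arbitrary features, $\epsilon_n(m)/J^{-\beta/d}\to\infty$. Any $r_n$ strictly between these two orders contradicts part 1 of Theorem 9.

For spectral features, $n^{1/(1+2s)}\le m_*\le n^{2/(1+4s)}$, so $m$ satisfies the conditions of Theorem 6. Moreover $m^{-s}/J^{-\beta/d}\to\infty$. At $f_0=0$, the probability in Theorem 6 is therefore at least $1-\gamma-o(1)$. This is a contradiction for $\kappa<1-2\gamma$. ∎

### B.2. Proof of Corollary 12

Choose $m\asymp J_{\beta_0}$ with $N\le m$. Theorem 6 applies because $s>1/2$. For each $\kappa\in(0,1)$ we have $2r_n\le L_0(\kappa/m)^s$ for large $n$. If $f_0\in\hat C$ and $\hat\rho\le r_n$, then $\hat C\subseteq B(f_0,2r_n)$. The limit superior is therefore at most $2\gamma+\kappa$. Let $\kappa\downarrow0$. ∎
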